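# Tight Bounds for the Prize-Collecting Red-Blue and τ-Color Median Problems with Unknown Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *prize-collecting τ-color median* problem, the facilities have $\tau$ colors, at most $k_t$ facilities of color $t$ may be opened, and each client pays the smaller of its connection distance and its penalty. The case $\tau=2$ is the *prize-collecting red-blue median* problem. Known algorithms need the budgets in advance. We ask whether the facilities of each color can instead be ranked once, so that for every budget vector, opening the first $ck_t$ facilities of each color $t$ costs at most $\alpha$ times the optimum. We determine the exact threshold for each of the two parameters. A bounded $\alpha$ is possible if and only if $c\ge(\tau+1)2^{\tau-2}$, which equals 3 for red-blue median. At this threshold we obtain $\alpha=38/3$ for every $\tau$. For $\tau\ge2$, a bounded $c$ is possible for every $\alpha>2$ and for no $\alpha<2$. Our algorithms are deterministic and run in polynomial time. The lower bounds hold without penalties and for randomized algorithms with unlimited running time.

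**Keywords:** Clustering · Approximation · Incremental algorithms

## 1 Introduction

The $k$-median problem asks for $k$ facilities in a metric space that minimize the total distance from the clients to the opened facilities. In a content distribution network, the servers come in several types and each type has its own budget. This led Hajiaghayi *et al.* [6] to the *red-blue median* problem, for which Friggstad and Zhang [5] gave a $(5+\epsilon)$-approximation. With $\tau$ types one obtains the *τ-color median* problem. It is a special case of *matroid median* [7], which admits a $(7.081+\epsilon)$-approximation [8]. In the *prize-collecting* versions [2], a client may be left unserved for a penalty. Swamy [11] gave a 24-approximation for prize-collecting matroid median. Zhang, Guo, and Huang [12] showed that local search yields a $(4\tau+1+\epsilon)$-approximation for prize-collecting $\tau$-color median when $\tau$ is a constant.

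Budgets often change, or are fixed only after the sites have been planned. For one color, this is the *online median* problem of Mettu and Plaxton [10]. They showed that the facilities can be ordered so that, for every $k$, the first $k$ form a constant factor approximation. Lin *et al.* [9] and Chrobak *et al.* [4] improved the constant. Chrobak and Hurand [3] proved that an ordering with ratio $2+4\sqrt2$ always exists. Chrobak *et al.* [4] also allowed longer prefixes. They showed that there is an ordering whose first $4k$ facilities cost no more than the optimal $k$, and that the factor 4 is tight.

We ask the same question for several colors: *can the facilities of each color be ranked before any budget is known?* With such rankings, the operator of each color can act on its own budget alone, and never has to close a facility when budgets grow. To our knowledge, this question has not been studied for any $\tau\ge2$.

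Some extra facilities are now unavoidable. Take three points $x,y,z$ at mutual distance 1. Point $x$ has many clients, a red facility, and a blue facility. Point $y$ has one client and a red facility, and point $z$ has one client and a blue facility. The budget vectors $(1,2)$ and $(2,1)$ both have optimum 0, so red must rank $y$ first and blue must rank $z$ first. The vector $(1,1)$ then leaves $x$ without a facility.

The existing approaches do not show that a bounded factor of extra facilities is enough.

1). The nesting and doubling arguments of [4,9] use the fact that the budgets are linearly ordered. With two colors, one red prefix has to work for arbitrarily many blue budgets, and the optimal red facilities can differ for each of them.

2). One can run an online median algorithm for each color separately. However, a color with a small budget may be needed for a few clients that no other color can serve, and these can come arbitrarily late in its own ordering.

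3). Local search [5,6,12] and LP-rounding [7,8,11] solve the problem for one budget vector. The facilities they open in one color depend on the budgets of all colors.

### 1.1 Our Results

A *ranking* consists of an ordering of the facilities of each color. It is *$(\alpha,c)$-competitive* if, for every budget vector, the first $ck_t$ facilities of the colors $t=1,\dots,\tau$ together cost at most $\alpha$ times the optimum for that vector. Let
$$c_\tau=(\tau+1)2^{\tau-2},$$
so that $c_1,c_2,c_3,c_4=1,3,8,20$. The first two theorems show that $c_\tau$ is exactly the smallest $c$ that permits a bounded $\alpha$.

**Theorem 1.** *For every instance of the prize-collecting τ-color median problem, a $(38/3,\,c_\tau)$-competitive ranking can be computed in deterministic polynomial time.*

**Theorem 2.** *For any $\tau\ge1$, $0<c<c_\tau$, and $\alpha\ge1$, there is an instance on the line, without penalties, that has no $(\alpha,c)$-competitive ranking.*

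The next two theorems show that the threshold for $\alpha$, which is 1 for one color [4], equals 2 for every $\tau\ge2$.

**Theorem 3.** *For any $\epsilon\in(0,1]$, a $(2+\epsilon,\,O(\epsilon^{-2}c_\tau))$-competitive ranking can be computed in deterministic polynomial time. If the metric has doubling dimension at most a given integer $D\ge1$, the same holds for a $(1+\epsilon,\,(2/\epsilon)^{O(D)}c_\tau)$-competitive ranking.*

**Theorem 4.** *For any $\tau\ge2$, $\alpha<2$, and $c\ge1$, there is an instance on a tree metric, without penalties, that has no $(\alpha,c)$-competitive ranking.*

The running times are polynomial even when $\tau$ is part of the input. Theorems 2 and 4 also hold for random rankings, with the cost taken in expectation. We do not claim that the constant $38/3$ or the dependence on $\epsilon$ is optimal, and we leave the boundary case $\alpha=2$ open.

The exponential size of $c_\tau$ arises because each color sees only its own budget. If the budgets grow over time and all of them are visible, a factor of $2\tau(\tau+1)$ suffices (Corollary 1).

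### 1.2 Our Techniques

We write the cost of a solution as the measure of the client-centered balls that contain no opened facility. Penalties then only limit the radii of the balls. Given a budget vector, we sort the colors by decreasing budget and assign each ball to the first color that has a facility inside it. This divides the balls into $\tau$ layers.

The layer of color $t$ depends on the budgets only through the set $B$ consisting of $t$ and the later colors. An optimal solution can hit this layer with at most $|B|k_t$ facilities. Color $t$ therefore prepares one list for each possible $B$ and takes $|B|$ entries from it per unit of budget. This uses $\sum_{B\ni t}|B|=c_\tau$ facilities per unit, and a double counting of ranks shows that no smaller factor works (see Sect. 3.4). The layers of swap pairs in [12] each add to the ratio. Our layers are disjoint parts of the objective, so the ratio does not depend on $\tau$.

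Each list must work for an arbitrary set of balls of different radii (see Sect. 3.1). We build it by a descent through smaller and smaller neighborhoods, an idea due to Mettu and Plaxton [10]. The analysis adapts the exchange argument of Charikar *et al.* [2] for $k$-center with outliers. For a known budget, covering balls of different radii with outliers was treated by Bajpai *et al.* [1] using linear programming.

To reach $2+\epsilon$, a color relies on an earlier color only for balls that contain a facility of that color very near the center (see Sect. 3.3). The lists reduce the measure of the remaining balls to $O(1/\epsilon)$ times the optimum. The standard greedy algorithm for coverage then makes the error small without any coordination among the colors. The resulting sets are nested by doubling, as in [4].

## 2 Preliminaries

Let $[\tau]=\{1,\dots,\tau\}$. Several clients and facilities may share a point.

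**Definition 1 (prize-collecting τ-color median).** *An instance consists of a set $\mathcal C$ of clients and disjoint nonempty sets $\mathcal F^1,\dots,\mathcal F^\tau$ of facilities in a metric space, together with a penalty $p(j)\ge0$ for each client $j$. Let $\mathcal F=\bigcup_t\mathcal F^t$. The cost of $X\subseteq\mathcal F$ is*
$$\Phi(X)=\sum_{j\in\mathcal C}\min\{d(j,X),p(j)\}.$$
*For a vector $\mathbf k=(k_1,\dots,k_\tau)$ of positive integers, $OPT(\mathbf k)$ is the minimum cost of a set with at most $k_t$ facilities from each $\mathcal F^t$.*

Here $d(j,\emptyset)=\infty$. An instance is *without penalties* if every $p(j)$ is at least the diameter.

**Definition 2 (competitive ranking).** *A ranking is a tuple $(\sigma^1,\dots,\sigma^\tau)$, where $\sigma^t$ is an ordering of $\mathcal F^t$. Let $\mathcal S(c\mathbf k)$ consist of the first $\min\{\lfloor ck_t\rfloor,|\mathcal F^t|\}$ facilities of each $\sigma^t$. The ranking is $(\alpha,c)$-competitive if $\Phi(\mathcal S(c\mathbf k))\le\alpha\, OPT(\mathbf k)$ for all $\mathbf k$.*

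A *ball* is a pair $(j,r)$ with $j\in\mathcal C$ and $0\le r<p(j)$. Let $\mathcal U$ be the set of all balls. For $E\subseteq\mathcal U$, let $\mu(E)$ be the sum over $j$ of the Lebesgue measure of $\{r:(j,r)\in E\}$. For $X\subseteq\mathcal F$ and $\lambda\ge1$, define
$$H_\lambda(X)=\{(j,r)\in\mathcal U: d(j,X)\le\lambda r\}.$$
We write $H=H_1$ and say that $X$ *hits* the balls in $H(X)$. Throughout, $K=38/3$. Since $\mu(\mathcal U\setminus H_\lambda(X))=\sum_j\min\{d(j,X)/\lambda,p(j)\}$, we have
$$\Phi(X)=\mu(\mathcal U\setminus H(X))\quad\text{and}\quad\Phi(X)\le K\,\mu(\mathcal U\setminus H_K(X)).\tag{1}$$

For $t\in B\subseteq[\tau]$, let $a_t(j)=d(j,\mathcal F^t)$ and $b_B(j)=\min_{s\notin B}a_s(j)$, where $b_{[\tau]}(j)=\infty$. Define
$$E(t,B)=\{(j,r)\in\mathcal U: a_t(j)\le r<b_B(j)\}.$$
These are the balls that contain a facility of color $t$ and no facility with a color outside $B$. We will use the identities
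$$\sum_{B\ni t}|B|=2^{\tau-1}+(\tau-1)2^{\tau-2}=c_\tau,\qquad\sum_{B\subseteq[\tau]}|B|^2=\sum_{t}\sum_{B\ni t}|B|=\tau c_\tau.\tag{2}$$

Algorithm 1 computes the ranking of Theorem 1. It calls a procedure $\mathrm{List}(E,G)$, given in Sect. 3.1, that returns a sequence of $|\mathcal F|$ facilities from $G$, possibly with repetitions. For such a sequence $L$, let $L[m]$ be the set of its first $\min\{m,|\mathcal F|\}$ entries.

**Algorithm 1:** Ranking the facilities

**Input:** An instance of the prize-collecting $\tau$-color median problem, without budgets;
**Output:** A ranking $(\sigma^1,\dots,\sigma^\tau)$;

1. **if** $c_\tau\ge|\mathcal F|$ **then return** an arbitrary ranking;
2. **for** each $t\in[\tau]$ **do**
   - $\sigma^t\Leftarrow$ the empty sequence, and $L(t,B)\Leftarrow\mathrm{List}(E(t,B),\mathcal F^t)$ for each $B\ni t$;
   - **for** $i=1,\dots,|\mathcal F|$ **do** append to $\sigma^t$ the facilities of $\bigcup_{B\ni t}L(t,B)\big[\,i|B|\,\big]$ that it does not yet contain;
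   - append the remaining facilities of $\mathcal F^t$ to $\sigma^t$;
3. **return** $(\sigma^1,\dots,\sigma^\tau)$.

If the algorithm stops in step 1, then $\mathcal S(c_\tau\mathbf k)=\mathcal F$ for all $\mathbf k$ and there is nothing to prove. Otherwise it builds $\tau2^{\tau-1}<2|\mathcal F|$ lists. In every set of balls used by our algorithms, the radii of each client form an interval, so all measures are computable in polynomial time.

## 3 Analysis

### 3.1 A List for a Set of Balls

Let $\emptyset\ne G\subseteq\mathcal F$ and $E\subseteq H(G)$. We first show how to select one facility.

**Lemma 1.** *In polynomial time one can find $g\in G$ such that every nonempty $T\subseteq\mathcal F$ contains a facility $o$ with*
$$\mu\big(E\setminus(H_K(\{g\})\cup H(T\setminus\{o\}))\big)\le\mu(E\setminus H(T)).$$

We explain how the lemma is used and then prove it. The procedure $\mathrm{List}(E,G)$ returns $g_1,\dots,g_{|\mathcal F|}$, where $g_i$ is given by Lemma 1 for the set $E\setminus H_K(\{g_1,\dots,g_{i-1}\})$. Applying the inequality $|T|$ times, and removing one facility from $T$ each time, gives the following.

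**Lemma 2.** *Let $L=\mathrm{List}(E,G)$. For every $m$ and every $T\subseteq\mathcal F$ with $|T|\le m$, we have $\mu(E\setminus H_K(L[m]))\le\mu(E\setminus H(T))$.*

Note that $T$ may use facilities outside $G$.

*Proof* **(of Lemma 1).** If all facilities share one point, any $g\in G$ works. Otherwise, let $\Delta$ and $\Delta_0$ be the largest and the smallest positive distance between facilities. Let $s_h=(3/5)^h\Delta$, and let $\ell$ be the least index with $2s_\ell<\Delta_0$. For $x\in\mathcal F$ and $s>0$, define
$$V(x,s)=\{(j,r)\in E: d(j,x)\le r\le s\},\qquad v(x,s)=\mu(V(x,s)).$$
The facility $g$ is computed by Algorithm 2.

**Algorithm 2:** Selecting a facility

**Input:** A nonempty set $G\subseteq\mathcal F$ and a set $E\subseteq H(G)$;
**Output:** A facility $g\in G$;

1. Let $x_0$ be any facility of $G$;
2. **for** $h=0,\dots,\ell-1$ **do** let $x_{h+1}$ maximize $v(x,s_{h+1})$ over all $x\in\mathcal F$ with $d(x,x_h)\le2s_h$, breaking ties in favor of $G$;
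3. **return** a facility $g\in G$ nearest to $x_\ell$.

We claim that $d(x_h,G)\le2s_h$ for each $h$. This holds for $h=0$. If $v(x_{h+1},s_{h+1})>0$, then some ball of radius at most $s_{h+1}$ is hit by both $x_{h+1}$ and $G$, which gives the claim for $h+1$. Otherwise all candidates tie. One of them lies in $G$ by induction, so $x_{h+1}\in G$.

The claim and the choice of $\ell$ imply $d(x_\ell,g)=0$. Hence, for each $i$,
$$d(x_i,g)\le\sum_{h\ge i}2s_h=5s_i.\tag{3}$$

Fix $T$. Let $h\le\ell$ be the largest index with $d(x_h,T)\le2s_h$, which exists since $h=0$ qualifies. Choose $o\in T$ with $d(x_h,o)\le2s_h$. If $h=\ell$, then $d(o,g)=0$ and the lemma holds. Assume that $h<\ell$.

We first bound what is lost by removing $o$. If $o$ hits a ball $(j,r)$ with $r>s_{h+1}$, then (3) gives
$$d(j,g)\le r+2s_h+5s_h=r+\tfrac{35}{3}s_{h+1}\le Kr.$$
Thus every ball of $E$ that is hit by $o$ and is not in $H_K(\{g\})$ belongs to $V(o,s_{h+1})$.

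We now bound what is gained from $g$. Consider
$$\Gamma=V(x_\ell,s_\ell)\cup\bigcup_{i=h+1}^{\ell-1}\big(V(x_i,s_i)\setminus V(x_i,s_{i+1})\big).$$
This set has three properties.

- *No ball of $\Gamma$ is hit by $T$.* If $T$ hit a ball of $V(x_i,s_i)$ with $i>h$, then $d(x_i,T)\le2s_i$, contradicting the choice of $h$.
- *$\Gamma\subseteq H_K(\{g\})$.* The balls of $V(x_\ell,s_\ell)$ are hit by $g$. A ball $(j,r)\in V(x_i,s_i)\setminus V(x_i,s_{i+1})$ has $r>s_{i+1}$, so $d(j,g)\le r+5s_i\le Kr$.
- *$\mu(\Gamma)\ge v(o,s_{h+1})$.* The parts of $\Gamma$ have disjoint ranges of radii. Since $x_i$ is a candidate for $x_{i+1}$, we have $v(x_i,s_{i+1})\le v(x_{i+1},s_{i+1})$. Therefore
$$\mu(\Gamma)\ge v(x_\ell,s_\ell)+\sum_{i=h+1}^{\ell-1}\big(v(x_i,s_i)-v(x_{i+1},s_{i+1})\big)=v(x_{h+1},s_{h+1}).$$
The last term is at least $v(o,s_{h+1})$, because $o$ is a candidate for $x_{h+1}$.

The left side of the inequality in the lemma is thus at most $\mu(E\setminus H(T))-\mu(\Gamma)+v(o,s_{h+1})\le\mu(E\setminus H(T))$. Finally, $\ell=O(1+\log(\Delta/\Delta_0))$, so the running time is polynomial. □

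### 3.2 A Partition of the Balls into Layers

Fix a budget vector $\mathbf k$ and an optimal solution $\mathcal O$ for it. For the analysis only, renumber the colors so that $k_1\ge\dots\ge k_\tau$. Define
$$B_t=\{t,\dots,\tau\},\qquad E_t=E(t,B_t),\qquad\mathcal O^t=\mathcal O\cap\mathcal F^t,\qquad\mathcal O^{\ge t}=\bigcup_{s\ge t}\mathcal O^s.$$
The order of the colors gives $|\mathcal O^{\ge t}|\le|B_t|k_t$.

**Lemma 3.** *The sets $\mathcal U\setminus H(\mathcal F),E_1,\dots,E_\tau$ partition $\mathcal U$. If $m_t\ge|B_t|k_t$ for each $t$, then*
$$\mu(\mathcal U\setminus H(\mathcal F))+\sum_{t=1}^\tau\mu\big(E_t\setminus H_K(L(t,B_t)[m_t])\big)\le OPT(\mathbf k).$$

*Proof.* A ball belongs to $E_t$ exactly when $t$ is the least color that has a facility hitting it. This proves the first statement and shows that $E_t\setminus H(\mathcal O^{\ge t})=E_t\setminus H(\mathcal O)$. By Lemma 2 with $T=\mathcal O^{\ge t}$, the $t$-th summand is at most $\mu(E_t\setminus H(\mathcal O))$. The left side is therefore at most $\mu(\mathcal U\setminus H(\mathcal O))=OPT(\mathbf k)$. □

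*Proof* **(of Theorem 1).** By (2), $\sigma^t$ has at most $c_\tau i$ entries after iteration $i$ of the inner loop of Algorithm 1. Hence $\mathcal S=\mathcal S(c_\tau\mathbf k)$ contains $L(t,B_t)\big[\,|B_t|k_t\big]$ for every $t$. Lemma 3 gives $\mu(\mathcal U\setminus H_K(\mathcal S))\le OPT(\mathbf k)$, and (1) gives $\Phi(\mathcal S)\le K\cdot OPT(\mathbf k)$. □

The same lists apply when the budgets are visible and only their future values are unknown.

**Corollary 1.** *Suppose that a coordinatewise nondecreasing sequence of budget vectors is revealed online. Without ever closing a facility, one can maintain a solution of cost at most $\frac{38}{3}OPT(\mathbf k)$ with at most $2\tau(\tau+1)k_t$ facilities of each color $t$, where $\mathbf k$ is the current vector.*

*Proof.* Round each $k_t$ up to a power of two $\kappa_t$. Sort the colors by decreasing $\kappa_t$, breaking ties in a fixed order, and let $B_t$ consist of $t$ and the later colors. Open $L(t,B_t)\big[\,|B_t|\kappa_t\big]$ for each $t$. The cost bound follows from (1) and Lemma 3, applied to the rounded vector.

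While $\kappa_t$ is unchanged, $B_t$ can only shrink. So at most $(1+\dots+\tau)\kappa_t$ facilities of color $t$ are opened for each value of $\kappa_t$. These values sum to less than $4k_t$. □

### 3.3 Reducing the Ratio to $2+\epsilon$

Let $M=\max\{26,\lceil5/\epsilon\rceil\}$, so that $M\ge2K$. For $x\in\mathcal F$, let $\pi_t(x)$ be a facility of $\mathcal F^t$ nearest to $x$. We use the standard bound
$$d(j,\pi_t(x))\le d(j,x)+d(x,\mathcal F^t)\le2d(j,x)+a_t(j).\tag{4}$$
The two parts of Theorem 3 differ only in two parameters:

- in a general metric, let $\lambda=2M/(M-1)$ and $\Lambda=1$;
- in doubling dimension at most $D$, let $\lambda=M/(M-1)$ and $\Lambda=(8M)^D+1$.

**Proposition 1.** *For each $o\in\mathcal F$ and $t\in[\tau]$, there is a set $N_t(o)\subseteq\mathcal F^t$ of at most $\Lambda$ facilities that hits every ball $(j,r)$ with $d(j,o)\le r/\lambda$ and $a_t(j)\le r/M$.*

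*Proof.* In a general metric, take $N_t(o)=\{\pi_t(o)\}$. By (4), $d(j,\pi_t(o))\le2r/\lambda+r/M=r$.

In the doubling case, let $\rho=d(o,\mathcal F^t)$. Take $\pi_t(o)$ together with a maximal subset of $\{f\in\mathcal F^t:d(o,f)\le M\rho\}$ whose pairwise distances exceed $\rho/2$. This subset has at most $2^{D\lceil\log_2 4M\rceil}\le(8M)^D$ elements.

Given a ball as in the statement, choose $f\in\mathcal F^t$ with $d(j,f)\le r/M$. Then $\rho\le d(o,f)\le r/\lambda+r/M=r$. If $\rho\le r/M$, then $\pi_t(o)$ hits the ball. Otherwise $d(o,f)\le r<M\rho$, so $N_t(o)$ has a facility within distance $\rho/2$ of $f$. Its distance from $j$ is at most $r/M+r/2\le r$. □

For $t\in B\subseteq[\tau]$, define
$$\begin{aligned}
P(t,B)&=\{(j,r)\in\mathcal U: Ma_t(j)\le r<Mb_B(j)\},\\
Q(t,B)&=\{(j,r)\in\mathcal U: a_t(j)\le r<Mb_B(j)\},\\
R(B)&=\{(j,r)\in\mathcal U: d(j,\mathcal F)\le r<b_B(j)\}.
\end{aligned}$$
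On $P(t,B)$, color $t$ will substitute for the optimal facilities of later colors. On $Q(t,B)$, it will compete with the optimal facilities of its own color. The set $R(B)$ provides a starting solution for the latter task, through the list $L^*(B)=\mathrm{List}(R(B),\mathcal F)$.

The procedure $\mathrm{Greedy}_t(E,Y,q)$ starts from $Y\subseteq\mathcal F^t$ and performs $q$ steps. Each step adds a facility of $\mathcal F^t$ that hits the largest measure of balls of $E$ not yet hit. The procedure stops early if $\mathcal F^t$ is exhausted.

**Proposition 2.** *Let $Z=\mathrm{Greedy}_t(E,Y,q)$. For each $T\subseteq\mathcal F^t$,*
$$\mu\big((E\cap H(T))\setminus H(Z)\big)\le\frac{|T|}{q}\,\mu(E\setminus H(Y)).$$

*Proof.* This is trivial if $Z=\mathcal F^t$. Otherwise, the gains of the $q$ steps sum to at most $\mu(E\setminus H(Y))$. The gain from adding any one facility of $T$ to $Z$ is no larger than each of these $q$ gains. □

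Let $c=4(\Lambda M^2+1)\tau2^\tau$. Since $\tau2^\tau\le4c_\tau$, this has the order stated in Theorem 3.

**Algorithm 3:** A ranking with ratio $\lambda+2/M$

**Input:** An instance without budgets, and the parameters $M$ and $\Lambda$;
**Output:** A ranking $(\sigma^1,\dots,\sigma^\tau)$;

1. **if** $c\ge|\mathcal F|$ **then return** an arbitrary ranking;
2. Let each $\sigma^t$ be empty;
3. **for** $\kappa=1,2,4,\dots$ with $\kappa<2|\mathcal F|$, and for each pair $t\in B\subseteq[\tau]$ **do**
   - $m\Leftarrow\tau\kappa$ and $q\Leftarrow\Lambda M^2m$;
   - $Z\Leftarrow\mathrm{Greedy}_t\big(P(t,B),\,L(t,B)[m],\,q\big)$;
   - $Z'\Leftarrow\mathrm{Greedy}_t\big(Q(t,B),\,\pi_t(L^*(B)[m]),\,q\big)$;
   - append to $\sigma^t$ the facilities of $Z\cup Z'$ that it does not yet contain;
4. Append the remaining facilities of each color and **return** $(\sigma^1,\dots,\sigma^\tau)$.

As before, step 1 handles a trivial case and makes the running time polynomial.

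Fix $\mathbf k$ and use the notation of Sect. 3.2. We may assume $k_t\le|\mathcal F|$, since lowering a larger budget to $|\mathcal F|$ changes neither $OPT(\mathbf k)$ nor $\mathcal S(c\mathbf k)$. Let $\kappa_t$ be the power of two with $k_t\le\kappa_t<2k_t$, and let $m_t=\tau\kappa_t$ and $q_t=\Lambda M^2m_t$. Let $Z_t$ and $Z'_t$ be the sets computed for $(\kappa_t,t,B_t)$, and let $Y_t$ and $Y'_t$ be their starting sets.

Each value of $\kappa$ adds at most $2^{\tau-1}\cdot2(\Lambda M^2+1)\tau\kappa=c\kappa/4$ facilities to $\sigma^t$. The values $\kappa\le\kappa_t$ sum to less than $4k_t$. Hence $Z_t\cup Z'_t\subseteq\mathcal S(c\mathbf k)$ for every $t$.

Write $P_t=P(t,B_t)$ and $Q_t=Q(t,B_t)$. The next lemma bounds what the starting sets miss.

**Lemma 4.** *We have $\sum_t\mu(P_t\setminus H(Y_t))\le M\cdot OPT(\mathbf k)$. Moreover, $\mu(Q_t\setminus H(Y'_t))\le M\cdot OPT(\mathbf k)$ for each $t$.*

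*Proof.* Let $(j,r)\in P_t\setminus H(Y_t)$. Then $(j,r/M)\in E_t$ and $d(j,Y_t)>r\ge Kr/M$. Thus $\mu(P_t\setminus H(Y_t))\le M\mu(E_t\setminus H_K(Y_t))$, and the first bound follows from Lemma 3.

For the second bound, let $X=L^*(B_t)[m_t]$ and $b=b_{B_t}$. A ball of $R(B_t)$ can be hit only by colors in $B_t$. So Lemma 2 with $T=\mathcal O^{\ge t}$ gives $\mu(R(B_t)\setminus H_K(X))\le\mu(R(B_t)\setminus H(\mathcal O))$. Every other ball $(j,r)$ with $r<b(j)$ is hit by no facility at all. Consequently,
$$\sum_j\min\{d(j,X)/K,\ b(j),\ p(j)\}=\mu\big(\{(j,r)\in\mathcal U:r<b(j)\}\setminus H_K(X)\big)\le OPT(\mathbf k).\tag{5}$$

Since $Y'_t=\pi_t(X)$, inequality (4) shows that each $(j,r)\in Q_t\setminus H(Y'_t)$ satisfies $a_t(j)\le r<a_t(j)+2d(j,X)$. It also satisfies $r<\min\{Mb(j),p(j)\}$. As $M\ge2K$, client $j$ contributes at most
$$\min\{2d(j,X),\ Mb(j),\ p(j)\}\le M\min\{d(j,X)/K,\ b(j),\ p(j)\}.$$
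Summing over $j$ and using (5) completes the proof. □

*Proof* **(of Theorem 3).** Let $T_t=\bigcup_{o\in\mathcal O^{\ge t}}N_t(o)$, so that $|T_t|\le\Lambda m_t$. The balls $(j,r)$ with $r<\lambda d(j,\mathcal O)$ have measure at most $\lambda\, OPT(\mathbf k)$. Consider any other ball $(j,r)$. Let $o$ be a facility of $\mathcal O$ nearest to $j$, and let $s$ be its color. Then $d(j,o)\le r/\lambda$.

- If $r<Mb_{B_s}(j)$, then the ball lies in $Q_s\cap H(\mathcal O^s)$, since $a_s(j)\le d(j,o)\le r$.
- Otherwise some color $t<s$ has $Ma_t(j)\le r$. For the least such $t$, the ball lies in $P_t$. It is hit by $N_t(o)\subseteq T_t$ by Proposition 1.

Using (1), Proposition 2, and Lemma 4, we obtain
$$\begin{aligned}
\Phi(\mathcal S(c\mathbf k))&\le\lambda\,OPT(\mathbf k)+\sum_t\mu\big((P_t\cap H(T_t))\setminus H(Z_t)\big)+\sum_t\mu\big((Q_t\cap H(\mathcal O^t))\setminus H(Z'_t)\big)\\
&\le\lambda\,OPT(\mathbf k)+\frac1{M^2}\sum_t\mu(P_t\setminus H(Y_t))+\frac1{\tau M^2}\sum_t\mu(Q_t\setminus H(Y'_t))\\
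&\le(\lambda+2/M)\,OPT(\mathbf k).
\end{aligned}$$
The second step uses $|T_t|/q_t\le1/M^2$ and $|\mathcal O^t|/q_t\le1/(\tau M^2)$. Finally, $\lambda+2/M$ is at most $2+5/M\le2+\epsilon$ in a general metric, and at most $1+4/M\le1+\epsilon$ in the doubling case. □

### 3.4 A Lower Bound on the Number of Opened Facilities

*Proof* **(of Theorem 2).** Let $n$ be a large integer, depending only on $\tau$ and $c$. For each nonempty $B\subseteq[\tau]$ and each $1\le i\le n|B|$, create a *site* $(B,i)$ with one facility of each color in $B$. By (2), each color has $nc_\tau$ facilities.

Let $N$ be the number of sites. Place them at the points $1,\dots,N$ of the line in nonincreasing order of $|B|$, with the sites of each $B$ in increasing order of $i$. Let $W=\lceil\alpha N\rceil+1$, and put $W^{N-q}$ clients at point $q$.

Fix a ranking. For a site $x=(B,i)$ and $t\in B$, let $\mathrm{rk}_t(x)$ be the position in $\sigma^t$ of the facility of color $t$ at $x$.

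**Claim 1.** *Some site $x=(B,i)$ has $\mathrm{rk}_t(x)>c$ for all $t\in B$ and $\sum_{t\in B}\mathrm{rk}_t(x)\ge c(i+\tau)$.*

Suppose not. The ranks of all facilities sum to at least $\tau(nc_\tau)^2/2$. At most $\tau c$ sites have a facility of rank at most $c$, and each of them contributes at most $\tau nc_\tau$ to this sum. Every other site $(B,i)$ contributes less than $c(i+\tau)$. By (2),
$$\frac{\tau c_\tau^2n^2}{2}\le\tau^2c\,c_\tau n+c\sum_B\sum_{i=1}^{n|B|}(i+\tau)=\frac{cn^2}{2}\sum_B|B|^2+O(n)=\frac{\tau c\,c_\tau n^2}{2}+O(n),$$
where the hidden constant depends only on $\tau$ and $c$. Since $c<c_\tau$, this fails for large $n$, and the claim follows.

Let $x=(B,i)$ be given by Claim 1, and let $q$ be its position on the line. Define
$$k_t=\lceil\mathrm{rk}_t(x)/c\rceil-1\ \text{ for }t\in B,\qquad k_t=nc_\tau\ \text{ for }t\notin B.$$
By the claim, all budgets are positive and $\sum_{t\in B}k_t\ge i$. Moreover, $ck_t<\mathrm{rk}_t(x)$ for each $t\in B$. So $\mathcal S(c\mathbf k)$ has no facility at $x$, and its cost is at least $W^{N-q}$.

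We now construct a feasible solution. Open all facilities with colors outside $B$, and use the budgets of the colors in $B$ to open one facility at each of $(B,1),\dots,(B,i)$. Any other site before $x$ has a color set $B'\ne B$ with $|B'|\ge|B|$, and $B'$ thus contains a color outside $B$. Hence each of the points $1,\dots,q$ has an opened facility, and
$$OPT(\mathbf k)\le N\sum_{q'=q+1}^{N}W^{N-q'}<\frac{NW^{N-q}}{W-1}\le\frac{W^{N-q}}{\alpha}.$$
The ranking is therefore not $(\alpha,c)$-competitive.

For random rankings, observe that the vector $\mathbf k$ above belongs to a finite set whose size $J$ does not depend on $W$. Build the instance with $\alpha J$ in place of $\alpha$. For some fixed $\mathbf k$, the cost then exceeds $\alpha J\cdot OPT(\mathbf k)$ with probability at least $1/J$. □

### 3.5 A Lower Bound on the Ratio

A single star gives the lower bound of 2 for online median [10], but one extra facility overcomes that instance. We use many stars and let the blue budget determine which one matters.

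*Proof* **(of Theorem 4).** Choose $\eta\in(0,1/2)$ with $2(1-\eta)^2/(1+4\eta)>\alpha$, and let $n=\lceil c/\eta\rceil$. For $i=1,\dots,n$, create a star with $N_i=n(2n)^i$ leaves and edges of length $\eta^i/N_i$. Its center has a red facility, and each leaf has a client and a blue facility. Join all centers to a common root by edges of length 1. Each of the other $\tau-2$ colors has one facility, located at the root.

Consider any ranking, possibly random. For some $i$, the center of star $i$ is among the first $\lfloor c\rfloor$ red facilities with probability at most $c/n\le\eta$. Give blue the budget
$$k_b=n+N_1+\dots+N_{i-1}\le2n(2n)^{i-1}=N_i/n,$$
and give every other color the budget 1.

These budgets suffice to open all leaves of the stars before $i$, the center of star $i$, and one leaf of each later star. Hence
$$OPT(\mathbf k)\le\eta^i+2\sum_{h>i}\eta^h\le(1+4\eta)\eta^i.$$

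The ranking opens at most $ck_b\le\eta N_i$ blue facilities. With probability at least $1-\eta$, it does not open the center of star $i$. In that case, at least $(1-\eta)N_i$ clients of this star pay at least $2\eta^i/N_i$ each. The expected cost is thus at least $2(1-\eta)^2\eta^i>\alpha\,OPT(\mathbf k)$. □
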